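# The approximability of the two-level concentrator location problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metric two-level concentrator location problem (2-LCLP), each open first-level facility pays once for its link to the second level. Zhang stated that his quasi-greedy algorithm approximates this problem within 1.77. We show that its ratio is in fact $\Omega(\log n)$, where $n$ is the number of clients.

We then ask whether the factor $e/(e-1)$ lost in the quasi-greedy step is inherent in the problem, and show that it is. Consider the least factor on the opening and link costs with which a randomized polynomial time algorithm can guarantee a factor $1+\delta$ on the connection cost. Unless $NP=RP$, as $\delta\to0$ this factor is $(\frac{e}{e-1}+o(1))\ln\frac1\delta$ for unit demands, and $\frac{e}{e-1}\ln\frac2\delta+o(1)$ for arbitrary positive demands.

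For unit demands we also give a randomized 2.7-approximation algorithm and prove that the ratio 1.573 is NP-hard. For arbitrary demands the ratio 1.688 is NP-hard.

**Key words.** Concentrator location – Approximation algorithm – Randomized rounding – Hardness of approximation

## 1. Introduction

### 1.1. Problem statement

An instance of the 2-LCLP consists of clients $\mathcal D$, *concentrators* $\mathcal F_1$ and *roots* $\mathcal F_2$. They lie in a common metric space with distances $c$, and may share locations. Each concentrator or root $i$ has an opening cost $f_i\ge0$, and each client $j$ has a demand $w_j>0$.

A solution opens nonempty sets $V_1\subseteq\mathcal F_1$ and $V_2\subseteq\mathcal F_2$. Its *facility cost* and *connection cost* are

$$F=\sum_{i\in V_2}f_i+\sum_{k\in V_1}\Big(f_k+\min_{i\in V_2}c_{ki}\Big),\qquad C=\sum_{j\in\mathcal D}w_j\min_{k\in V_1}c_{jk},$$

and the goal is to minimize $F+C$. Zhang [18, Section 5.2] considers *unit demands*, $w_j=1$, and we follow him in counting the links as part of $F$. A common demand $1/M$ models a network in which a trunk line costs $M$ times as much per unit length as an access line.

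The two-level facility location problem (2-LFLP) has the same input, but there every client pays for its whole path to a root. We write 1-LFLP for ordinary metric uncapacitated facility location, and we put $\lambda=1-1/e$.

**Definition 1.** A polynomial time algorithm, possibly randomized, is an $(R_f,R_c)$-approximation algorithm if its expected cost is at most $R_fF^*+R_cC^*$ for every solution with facility cost $F^*$ and connection cost $C^*$.

### 1.2. Previous results

The approximability of the 1-LFLP is settled. Guha and Khuller [9] proved the lower bound $1.463\ldots$, and Jain, Mahdian and Saberi [12] extended it to the curve $(\gamma,1+2e^{-\gamma})$. Byrka and Aardal [2] attained this curve for $\gamma\ge1.678$. Recent work of OpenAI [15] and of Hajiaghayi, Mahdian and Mirrokni [10] attains it for all $\gamma\ge1$.

For the 2-LFLP, Zhang [18] obtained the ratio 1.77. His greedy step is solved only approximately, which multiplies the facility factor by $1/\lambda$. The same constant appears in the LP rounding of Byrka and Rybicki [4] (see also [3]), which gives $(\gamma,1+2e^{-\lambda\gamma})$ for large $\gamma$. Krishnaswamy and Sviridenko [14] proved a lower bound of 1.539.

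For the 2-LCLP, it is stated in [18] that the same analysis again gives 1.77. Kantor and Peleg [13] and Drexl [6] treat any number of levels, with ratios exponential in that number. Apart from the statement in [18], we know of no ratio below 3 for two levels. We also know of no lower bound beyond those inherited from the 1-LFLP.

### 1.3. Our results and techniques

We first show that the quasi-greedy algorithm has ratio $\Omega(\log n)$ on the 2-LCLP, even if its greedy step is solved exactly. The ratio 1.77 for the 2-LFLP is not affected. This leaves open whether the 2-LCLP is any harder than the 1-LFLP, and whether the factor $1/\lambda$ belongs to the problem or only to the algorithm.

Our main result determines the trade-off between the two costs for large facility factors $\gamma$. We achieve the connection factor $1+(2+o(1))e^{-\lambda\gamma}$ for arbitrary demands. Unless $NP=RP$, no algorithm does better than $1+2e^{-\lambda\gamma}$ for arbitrary demands, or better than $1+\Omega(\gamma^{-2})e^{-\lambda\gamma}$ for unit demands. Thus Zhang's constant is the right one.

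For the ordinary ratio with unit demands, we prove an upper bound of 2.7 and a lower bound of 1.573. The lower bound separates the 2-LCLP from the 1-LFLP. We do not decide whether some other algorithm attains 1.77.

Our algorithms sample trees from an LP solution, as in [8, 4]. They use the clustering of Chudak and Shmoys [5] and, in one case, the random filtering of Shmoys, Tardos and Aardal [17]. The new difficulty is that clients sharing a root need not be close to each other in terms of what they pay. A client missed by the sampling therefore cannot simply borrow a neighbor's tree. We serve such clients by solving a second location problem on the roots.

The bound 1.573 nests one covering instance inside another, as does the reduction of [14]. We put the two instances at different scales, so that the outer one sets the facility price in the inner one. The trade-off bounds use a product of two covering instances, in the spirit of the recursive constructions of Halperin and Krauthgamer [11]. In a metric, a concentrator can attach to a wrong root at three times the price. The product survives this because $3>e$.

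### 1.4. Organization of the paper

Section 2 gives the counterexample. Section 3 describes the sampling procedure, and Section 4 derives two algorithms from it. The lower bounds are proved in Section 5. Section 6 lists open questions.

## 2. The quasi-greedy algorithm on the 2-LCLP

We recall Algorithm QG as adapted in [18, Section 5.2]. At time $t$, an unconnected client has budget $B_j=t$. The budget of a connected client is the distance to its concentrator.

For a root $i$, a set $T$ of concentrators has revenue $\sum_j\max_{k\in T}(B_j-c_{jk})_+$ and cost $\sum_{k\in T}(f_k+c_{ki})$. The *offer* to $i$ is the revenue minus the cost of a set found by a subroutine. By [18, Theorem 1], the offer is at least $\lambda\cdot\text{revenue}(T)-\text{cost}(T)$ for every $T$. When the offer reaches $f_i$, the root and the concentrators used are opened, and the contributing clients are connected. A client also connects when its budget reaches the distance to an open concentrator.

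**Theorem 1.** *There are unit demand instances with $n$ clients on which Algorithm QG has ratio $\Omega(\log n)$. This remains true if the offers are maximized exactly.*

*Proof.* Let $m\ge2$, and take the metric of a star whose center is a root $o$ of cost $3(m+1)$. There are $m$ leaves at distance 1 from $o$. The $h$-th of them holds a concentrator $k_h$ of cost zero and a group of $n_h=2(m+1)4^{m-h+1}$ clients. One more leaf, at distance $m-1$ from $o$, holds $m$ *far* roots of cost 1 each. Opening $o$ and all concentrators costs $4m+3$.

Put $t_h=2(m+1)/n_h\le1/4$. Up to time $1/4$, a client of group $h$ has positive revenue only at $k_h$ and can connect only there. So each group connects as a whole, and its budgets then drop to zero.

Every opening of a root connects a new group. Hence some far root is closed as long as group $h$ is unconnected. At time $t_h$ the offer to that root would be at least $2\lambda(m+1)-m>1$. Therefore group $h$ is connected by time $t_h$.

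At any moment, let $h$ be the first unconnected group. The total revenue available is at most

$$t_h\sum_{h'\ge h}n_{h'}<\tfrac83(m+1)<f_o.$$

So $o$ is never opened. The algorithm opens all $m$ concentrators, each with a link of length $m$, and its ratio is at least $m^2/(4m+3)$. Finally, $m=\Omega(\log n)$. □

*Remark 1.* The ratio exceeds 1.82 already for $m=8$. The step of [18] that does not carry over is the third inequality of its Lemma 3. That inequality needs the distance between two clients of one optimal tree to be at most the sum of their optimal connection costs. This holds in the 2-LFLP, where both pay for a path to the common root. In the example, both connection costs are 0 and the distance is 2.

## 3. Sampling trees from the LP relaxation

We use the following relaxation, with all variables in $[0,1]$:

$$\sum_{k,i}x_{jki}=1,\qquad x_{jki}\le y_{ki},\qquad \sum_kx_{jki}\le z_i .\tag{1}$$

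Here $z_i$ opens root $i$, $y_{ki}$ opens concentrator $k$ and links it to $i$, and $x_{jki}$ assigns client $j$ to this pair. Write

$$F_1=\sum_{k,i}(f_k+c_{ki})y_{ki},\qquad F_2=\sum_if_iz_i,\qquad C_j=\sum_{k,i}c_{jk}x_{jki}.$$

To obtain an $(R_f,R_c)$-approximation, we minimize $R_f(F_1+F_2)+R_c\sum_jw_jC_j$ subject to (1), and round at no greater expected cost.

By the usual splitting, we replace each pair $(k,i)$ by polynomially many parallel *links* $\ell$. Their masses $y_\ell>0$ total at most $y_{ki}$, and each client $j$ uses a set $S_j$ of whole links. Unused links are discarded.

A link of the pair $(k,i)$ has price $g_\ell=f_k+c_{ki}$. For a set $A$ of links, let $y(A)=\sum_{\ell\in A}y_\ell$ and $g(A)=\sum_{\ell\in A}y_\ell g_\ell$, and let $A^i$ be the links of $A$ with root $i$. Then $y(S_j)=1$ and $y(S_j^i)\le z_i$.

The distance from a client to a link means the distance to its concentrator. Let $m_j(u)$ be the mass of the links of $S_j$ within distance $u$ of $j$. Given $q\in(0,1]$, let $Q_j$ consist of the nearest links of $S_j$ of total mass $q$, splitting further if needed. Let $r_j$ be the largest distance from $j$ to a link of $Q_j$. Then

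$$C_j=\int_0^\infty(1-m_j(u))\,du,\qquad r_j=\int_0^\infty\mathbf 1[m_j(u)<q]\,du.\tag{2}$$

**Algorithm SAMPLE**$(q,\tau,s)$, where $\tau>0$ and $1\le s\le2$.

*Step 1.* Scan the clients by nondecreasing $r_j$. If $Q_j$ meets $Q_{j'}$ for an earlier center $j'$, call one such $j'$ the center of $j$. Otherwise $j$ becomes a *center*, and is its own center. The *blocks* are the sets $Q_j$ of the centers, together with the singletons of all remaining links.

*Step 2.* Give each root $i$ an independent Poisson number of tokens, with mean $\tau z_i$. Open every root that has a token.

*Step 3.* For each block $B$, each token at $i$ picks at most one link of $B^i$, choosing $\ell$ with probability $y_\ell/z_i$. In addition, the token picks each link $\ell$ with root $i$ with probability $(s-1)y_\ell/z_i$. All these choices are independent. Open the concentrator of every picked link.

Step 3 is well defined because every block lies in some $S_j$. If $j'$ is the center of $j$, then

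$$r_{j'}\le r_j,\qquad c_{jj'}\le2r_j.\tag{3}$$

A center $j$ *fails* if no link of $Q_j$ is picked. For any client $j$, let $d_j$ be its distance to the nearest picked link of $S_j$, or $\infty$ if there is none. Put $\mu=\tau(1-e^{-s})$ and $p=e^{-\mu}$.

**Lemma 1.** *(a) The expected facility cost of SAMPLE is at most $\tau sF_1+\tau F_2$.*

*(b) Each center fails with probability at most $e^{-\tau q}$.*

*(c) For every client $j$ and every $L\ge0$,*

$$\mathrm E[\min(d_j,L)]\le pL+\int_0^\infty\big(e^{-\mu m_j(u)}-p\big)\,du.$$

*Proof.* Root $i$ has $\tau z_i$ tokens in expectation, and link $\ell$ is picked $\tau sy_\ell$ times in expectation. The root of a picked link is open. This proves (a).

Suppose that each token at $i$ picks a link of $A$ with probability at least $a_i$. Then no link of $A$ is picked with probability at most $\exp(-\tau\sum_iz_ia_i)$. For a block $Q_j$ we may take $a_i=y(Q_j^i)/z_i$, which proves (b).

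For any $A\subseteq S_j$, the independence of the choices lets us take

$$a_i=1-e^{-sy(A^i)/z_i}\ge(1-e^{-s})\,y(A^i)/z_i.$$

The inequality uses concavity and $y(A^i)\le z_i$. Thus $\Pr[d_j>u]\le e^{-\mu m_j(u)}$. Integrating over $[0,L]$ and using $e^{-\mu m_j(u)}\ge p$ gives (c). □

## 4. Algorithms for the 2-LCLP

By (3), a client $j$ whose center does not fail has an open concentrator within distance $3r_j$. The two algorithms differ in how they treat failed centers.

### 4.1. Unit demands

We use the following result.

**Lemma 2** ([10, Theorem 4.1], building on [15]). *Given a feasible solution of the standard LP relaxation of the metric 1-LFLP, with opening cost $F$ and connection cost $C$, one can find in polynomial time an integral solution of total cost at most $F+\beta C$, where $\beta=1+2/e$.*

**Algorithm A**

*Step 1.* Choose $q$ uniformly from $[2/5,1]$, and run SAMPLE$(q,7/6,6/5)$. Let $J$ be the set of failed centers.

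*Step 2.* Form a 1-LFLP instance with clients $J$, facilities $\mathcal F_2$ and distances

$$c'_{ji}=\min\{c_{jk}+f_k+c_{ki}:\ k\in\mathcal F_1,\ c_{jk}\le r_j\}.$$

Apply Lemma 2 to the fractional solution with openings $\min(1,z_i/q)$ and assignments $y(Q_j^i)/q$.

*Step 3.* Open the roots returned. For each $j\in J$, assigned to a root $i$, open a concentrator attaining $c'_{ji}$.

**Theorem 2.** *If all demands are at least 1, and in particular for unit demands, Algorithm A is a randomized 2.7-approximation algorithm.*

*Proof.* We have $c_{ji}\le c'_{ji}\le c'_{ji'}+c_{i'i}$, and hence $c'_{ji}\le c'_{ji'}+c'_{j'i'}+c'_{j'i}$. So $c'$ extends to a metric by shortest paths, and Lemma 2 applies.

Fix $q$. The solution found in Step 2 costs at most

$$F_2/q+\beta\sum_{j\in J}\big(r_j+g(Q_j)/q\big).$$

This pays for Step 3 and for one unit of the demand of each $j\in J$. The remaining demand of $j$ costs at most $(w_j-1)r_j$.

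We charge $\beta r_j+(w_j-1)r_j\le w_j(r_j+\frac2er_j)$ to a failed center $j$, and we charge every other client its connection cost. A failed center has $d_j\ge r_j$, and any other center has $d_j\le r_j$. So every center is charged at most $w_j(\min(d_j,r_j)+\frac2er_j)$.

Every center $j'$ ends with an open concentrator within distance $r_{j'}$. By (3), a client $j$ that is not a center is therefore charged at most $w_j\min(d_j,3r_j)$.

Here $\mu=0.8152\ldots<1$, so $2/e<2p$. By Lemma 1(c), the expected charge per unit of demand is in both cases at most

$$3pr_j+\int_0^\infty\big(e^{-\mu m_j(u)}-p\big)\,du.\tag{4}$$

By (2), the average of (4) over $q$ is $\int_0^\infty\psi(m_j(u))\,du$, where

$$\psi(m)=e^{-\mu m}-p+3p\min\{1,\tfrac53(1-m)\}.$$

The function $\psi$ is convex on $[0,2/5]$ and on $[2/5,1]$. Since $p<0.4426$ and $e^{-2\mu/5}<0.7218$, we have $\psi(0)<1.89$, $\psi(2/5)<1.61$ and $\psi(1)=0$. Hence $\psi(m)\le2.7(1-m)$ on $[0,1]$, and the expected charge to $j$ is at most $2.7w_jC_j$.

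It remains to bound the costs not charged to clients. The sets $Q_j$ of the centers are disjoint, so their values $g(Q_j)$ sum to at most $F_1$. By Lemma 1(a) and (b), these costs have expectation at most

$$\Big(\frac76+\frac53\ln\frac52\Big)F_2+\Big(\frac75+\frac{5\beta}3\int_{2/5}^1\frac{e^{-7q/6}}q\,dq\Big)F_1.$$

The first coefficient is below 2.694. The integrand is convex, so the trapezoid rule with step $0.1$ bounds the integral from above, by $0.44$. The second coefficient is therefore below 2.68. □

### 4.2. Arbitrary demands

When demands are small, a center cannot pay for a detour of length $r_j$ in a link. We then treat long and short links separately.

Let $q=3/4$. For a center $j$, let $\rho_j$ be the least radius such that the links of $Q_j$ with roots within $\rho_j$ of $j$ have mass at least $3/8$. Let $N_j$ be the set of roots within $\rho_j$ of $j$, so that $\sum_{i\in N_j}z_i\ge3/8$. Call $j$ *long* if $\rho_j\ge2r_j$, and *short* otherwise.

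**Algorithm B**

*Step 1.* Run SAMPLE$(3/4,\tau,1)$.

*Step 2.* Scan all centers by nondecreasing $\rho_j$, keeping $j$ if $N_j$ is disjoint from the sets of the centers kept before. For each kept $j$ with no token in $N_j$, open the cheapest root of $N_j$.

*Step 3.* For each long center $j$ that failed, open a concentrator of least opening cost among those appearing in $Q_j$.

*Step 4.* Scan the short centers by nondecreasing $r_j$, calling $j$ a *head* if $N_j$ is disjoint from the sets of the earlier heads. For each head $j$ that failed, take a link $\ell\in Q_j$ with root $i\in N_j$ that minimizes $g_\ell+f_i$, and open both its ends.

**Theorem 3.** *For arbitrary demands and every fixed $\tau\ge5$, Algorithm B is a randomized*

$$\big(\tau+4e^{-3\tau/8},\ \ 1+2e^{-\lambda\tau}+16e^{-3\tau/4}\big)$$

*approximation algorithm.*

*Proof.* We start with the facility cost. The cheapest root of $N_j$ costs at most $\frac83\sum_{i\in N_j}f_iz_i$, and $N_j$ has no token with probability at most $e^{-3\tau/8}$. So Step 2 costs at most $\frac83e^{-3\tau/8}F_2$ in expectation. After it, every center $j$ has an open root within $3\rho_j$.

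Let $j$ be long. Links of $Q_j$ of total mass at least $3/8$ have their roots at distance at least $\rho_j$ from $j$. Each of them has length at least $\rho_j-r_j\ge\rho_j/2$. The new link in Step 3 has length at most $r_j+3\rho_j\le\frac72\rho_j$, which is at most $56/3$ times the length part of $g(Q_j)$. The new concentrator costs at most $4/3$ times the opening part of $g(Q_j)$. So Step 3 spends at most $19g(Q_j)$ on $j$.

By averaging, Step 4 spends at most $\frac83\big(g(Q_j)+\sum_{i\in N_j}f_iz_i\big)$ on a head $j$. By Lemma 1 and disjointness, the expected facility cost is at most

$$\big(\tau+19e^{-3\tau/4}\big)F_1+\big(\tau+\tfrac83e^{-3\tau/8}+\tfrac83e^{-3\tau/4}\big)F_2.$$

Since $e^{-3\tau/8}<0.16$, both coefficients are at most $\tau+4e^{-3\tau/8}$.

We turn to the connection cost. Every long center and every head $j$ ends with an open concentrator within $r_j$. Any other short center $j$ has a head $j'$ with $r_{j'}\le r_j$ and $c_{jj'}\le\rho_j+\rho_{j'}\le4r_j$. So it has an open concentrator within $5r_j$.

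By (3), every client $j$ is served within $7r_j$, and within $3r_j$ unless its center fails. Its expected distance is therefore at most

$$\mathrm E[\min(d_j,3r_j)]+4r_je^{-3\tau/4}.$$

The second term is at most $16e^{-3\tau/4}C_j$, because (2) gives $r_j\le4C_j$.

For the first term, note that $\mu=\lambda\tau>3$. By Lemma 1(c) and (2), it suffices to show

$$e^{-\mu m}-p+3p\,\mathbf 1[m<3/4]\le(1+2p)(1-m)\qquad(0\le m\le1).$$

For $m\ge3/4$, convexity gives $e^{-\mu m}-p\le(1-p)(1-m)$. On $[0,3/4]$, the convex function $e^{-\mu m}+2p$ equals the right side at $0$. At $3/4$ it is below $e^{-9/4}+2e^{-3}<1/4$. This proves the inequality. □

## 5. Lower bounds

### 5.1. Maximum coverage

The next lemma is essentially due to Feige [7]. We include a proof because we need it for every number of sets, and with a bound on $|\mathcal S|$.

**Lemma 3.** *There is a constant $c_0$ such that the following holds for every fixed $\epsilon\in(0,1/2]$. Given a set $U$, an integer $K$ and a family $\mathcal S$ of at most $K\epsilon^{-c_0}$ subsets of $U$, each of size $|U|/K$, it is NP-hard to distinguish between two cases.*

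- *YES: some $K$ sets cover $U$.*
- *NO: for every $x\ge0$, any $xK$ sets leave at least a fraction $e^{-x}-\epsilon$ of $U$ uncovered.*

*Proof.* We start from label cover on a biregular bipartite graph with sides $A$ and $B$. An edge $ab$ is satisfied if a given map $\pi_{ab}$ sends the label of $a$ to the label of $b$. For every fixed $\eta\le1/2$, with alphabets of size $\eta^{-O(1)}$, it is NP-hard to decide whether all edges or at most a fraction $\eta$ of them can be satisfied [1, 16, 7].

Take $d=\lceil3/\epsilon\rceil$, $\eta=d^{-7}$ and $K=|A|$. An element of $U$ is a tuple $(b,a_1,\dots,a_d,\xi)$. Here the $a_r$ are neighbors of $b$, not necessarily distinct, and $\xi$ maps the labels of $b$ to $\{1,\dots,d\}$.

For each $a\in A$ and each label $\sigma$ there is one set. It contains the tuples in which $b$ is adjacent to $a$ and $a_r=a$ for $r=\xi(\pi_{ab}(\sigma))$. By biregularity it has size $|U|/K$. A labeling that satisfies all edges gives a cover by $K$ sets.

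In the other case, describe $xK$ sets by lists of labels $L_a$. For random $(b,a_1,\dots,a_d)$, let $X=\sum_r|L_{a_r}|$, so that $\mathrm E[X]=dx$. If the $d$ projected lists $\pi_{a_rb}(L_{a_r})$ are pairwise disjoint, at least a fraction $(1-1/d)^X$ of the maps $\xi$ give uncovered elements.

Label each $a$ at random from its list, and each $b$ by projecting the label of a random neighbor. This satisfies at most a fraction $\eta$ of the edges. So for fixed $r\ne r'$, the probability that $X\le d^2$ and the projected lists $r$ and $r'$ intersect is at most $d^4\eta$.

By a union bound and Jensen's inequality, the uncovered fraction is at least

$$\mathrm E\big[(1-1/d)^X\big]-e^{-d}-d^6\eta\ \ge\ (1-1/d)^{dx}-2/d\ \ge\ e^{-x}-3/d.$$

The term $e^{-d}$ accounts for the tuples with $X>d^2$. The last step uses $(1-1/d)^{dx}\ge e^{-x}\big(1-\frac x{d-1}\big)$. □

We will repeatedly use that, for $a,D>0$ and all real $t$,

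$$at+De^{-t}\ge a\big(1+\ln(D/a)\big).\tag{5}$$

### 5.2. The ratio for unit demands

**Theorem 4.** *It is NP-hard to approximate the 2-LCLP within 1.573, even with unit demands and zero opening costs for the concentrators.*

*Proof.* Take an instance from Lemma 3, and put $N=|U|$, $W=5N$ and $b=2N/K\ge2$.

For each $u\in U$ we build a *town*. It has a concentrator for each $T\in\mathcal S$, and five clients at a point $v$ for each $v\in U$. Within a town, $v$ and $T$ are at distance 1 if $v\in T$, and 3 otherwise. Two distinct points of the same kind are at distance 2.

For each $S\in\mathcal S$ there is a root of cost $0.16WN/K$. Its distance to every point of town $u$ is $b$ if $u\in S$, and $3b$ otherwise. Distinct roots, and points of distinct towns, are at distance $2b$. This is a metric, because towns have diameter at most $3\le2b$.

Note that $Kb=0.4W$. In the YES case, use the cover both for the roots and inside every town. The cost is $(0.16+0.4+1)WN=1.56WN$.

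In the NO case, consider a town whose nearest open root is at distance $\kappa b$, where $\kappa\in\{1,3\}$. If it has $xK$ open concentrators, its links and clients cost at least

$$W\big(0.4\kappa x+1+2e^{-x}-2\epsilon\big)\ge W(G_\kappa-2\epsilon),$$

where, by (5),

$$G_1=1+0.4(1+\ln5),\qquad G_3=1+1.2\big(1+\ln\tfrac53\big).$$

We have $G_1>2.0437$ and $G_3-G_1>0.769$. If $tK$ roots are open, at least a fraction $e^{-t}-\epsilon$ of the towns have $\kappa=3$. By (5) again, the total cost divided by $WN$ is at least

$$2.0437+0.16t+0.769e^{-t}-3\epsilon\ \ge\ 2.4548-3\epsilon.$$

Since $1.573\cdot1.56<2.454$, the theorem follows for small $\epsilon$. □

### 5.3. The trade-off

From an instance of Lemma 3 we now build a *product instance*. It has:

- a root for each $S\in\mathcal S$, all with the same rational cost between $(e-2)K$ and $(e-2+\epsilon)K$;
- a concentrator of cost zero for each pair $(S,T)\in\mathcal S^2$;
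- a client for each pair $(u,v)\in U^2$.

Concentrator $(S,T)$ is at distance 1 from root $S$ and from the clients in $S\times T$. It is at distance 3 from all other roots and clients. All remaining distances are 2. This is a metric.

**Lemma 4.** *In the YES case, some solution has facility cost at most $(e-1+\epsilon)K^2$ and serves every client at distance 1. In the NO case, every solution with facility cost $F$ serves at least a fraction*

$$\exp\Big(-\frac{(1+4\epsilon)F}{eK^2}\Big)-\epsilon$$

*of the clients at distance 3.*

*Proof.* In the YES case, open the roots $S$ and the concentrators $(S,T)$ with $S$ and $T$ in the cover.

In the NO case, let $\mathcal A(v)$ be the family of those $S$ for which some open concentrator $(S,T)$ has $v\in T$. Client $(u,v)$ is served at distance 1 exactly when $\mathcal A(v)$ covers $u$. Let $\phi$ be the average of $|\mathcal A(v)|/K$ over $v$. By Lemma 3 and Jensen's inequality, at least a fraction $e^{-\phi}-\epsilon$ of the clients are served at distance 3.

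To bound $\phi$, fix $S$ and suppose that $xK$ concentrators $(S,T)$ are open. Let $F_S$ be the cost of their links, plus the cost of root $S$ if it is open. Let $\theta_S$ be the fraction of $v$ with $S\in\mathcal A(v)$.

If $S$ is open, then $F_S\ge(e-2+x)K$. Lemma 3 and the tangent to $1-e^{-x}$ at $x=1$ give

$$\theta_S\le1-e^{-x}+\epsilon\le\frac{e-2+x}e+\epsilon\le\frac{(1+4\epsilon)F_S}{eK},$$

where the last step uses $e/(e-2)<4$.

If $S$ is closed, then $F_S=3xK$. Every set has size $|U|/K$, so

$$\theta_S\le x=\frac{F_S}{3K}\le\frac{F_S}{eK}.$$

Summing over $S$ gives $\phi=\sum_S\theta_S/K\le(1+4\epsilon)F/(eK^2)$. □

**Theorem 5.** *Let $\gamma\ge1$ and $R_c<1+2e^{-\lambda\gamma}$. For arbitrary demands, the 2-LCLP has no deterministic $(\gamma,R_c)$-approximation algorithm unless $P=NP$, and no randomized one unless $NP=RP$. This holds even if all demands are equal. In particular, the ratio 1.688 is NP-hard.*

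*Proof.* Give the clients of the product instance equal demands with total $WK^2$. In the YES case, the algorithm's expected cost divided by $K^2$ is at most

$$\gamma(e-1+\epsilon)+R_cW.\tag{6}$$

In the NO case, put $t=(1+4\epsilon)F/(eK^2)$. By Lemma 4 and (5), the cost of any solution divided by $K^2$ is at least

$$\frac{et}{1+4\epsilon}+W(1+2e^{-t}-2\epsilon)\ \ge\ \frac{e\,(1+\ln(2W/e))}{1+4\epsilon}+W(1-2\epsilon).\tag{7}$$

At $\epsilon=0$ and $W=\frac12e^{1+\lambda\gamma}$, the right side equals $\gamma(e-1)+(1+2e^{-\lambda\gamma})W$, which exceeds (6). A constant gap remains for small $\epsilon>0$ and a nearby rational $W$. So the algorithm distinguishes the two cases. If it is randomized, Markov's inequality gives a test with one-sided error.

The last claim follows from $1.688<1+2e^{-1.688\lambda}$. □

These demands may be smaller than 1, so they cannot be simulated by copying clients. We can instead keep a sparse random sample of the clients. Trevisan [19] used random sparsification in a similar way for bounded degree problems.

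**Theorem 6.** *There is a constant $c_1>0$ such that, unless $NP=RP$, the 2-LCLP with unit demands has no $(\gamma,\,1+c_1\gamma^{-2}e^{-\lambda\gamma})$-approximation algorithm for any $\gamma\ge1$.*

*Proof.* Let $\epsilon=e^{-\lambda\gamma}/10$ and $W=\lceil c_2\gamma^2e^{\lambda\gamma}\rceil$, where $c_2$ is a large absolute constant. Replace the clients of the product instance by $WK^2$ unit demand clients, drawn independently and uniformly from $U^2$. Put

$$H=\gamma(e-1)+1<3\gamma.$$

In the YES case, a $(\gamma,1+\frac1{2W})$-approximation algorithm has expected cost at most $(H+W-\frac13)K^2$, because $\gamma\epsilon<0.06$. We claim that in the NO case, with probability at least $0.9$ over the sample, every solution costs more than $(H+W)K^2$.

The connection cost is always at least $WK^2$, so only solutions with $F\le HK^2$ matter. For these, $(1+4\epsilon)F/(eK^2)\le\lambda\gamma+1$. By Lemma 4, at least a fraction $e^{-\lambda\gamma}/4$ of $U^2$ is at distance 3 from $V_1$.

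By the Chernoff bound, at least $c_2\gamma^2K^2/8$ sampled clients are then at distance 3, except with probability $\exp(-c_2\gamma^2K^2/32)$. These clients add at least $c_2\gamma^2K^2/4>HK^2$ to the connection cost.

This event depends only on $V_1$. The set $V_1$ consists of at most $3\gamma K^2$ out of at most $K^2/\theta$ concentrators, where $\theta=\epsilon^{2c_0}$. The number of such sets is at most

$$\theta^{-3\gamma K^2}(1+\theta)^{K^2/\theta}=\exp(O(\gamma^2K^2)).$$

For large $c_2$, a union bound proves the claim.

By Markov's inequality, a constant number of runs of the algorithm now distinguishes the two cases with bounded error. This gives $NP\subseteq BPP$, and hence $NP=RP$. □

Since $3/4>\lambda$, Theorem 3 gives the connection factor $1+(2+o(1))e^{-\lambda\gamma}$ at facility factor $\gamma\to\infty$. Together with Theorems 5 and 6, this yields our main result.

**Corollary 1.** *Assume $NP\ne RP$. Let $\gamma(\delta)$ be the infimum of those $\gamma$ for which the 2-LCLP has a randomized $(\gamma,1+\delta)$-approximation algorithm. As $\delta\to0$,*

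$$\gamma(\delta)=\frac e{e-1}\ln\frac2\delta+o(1)\qquad\text{for arbitrary demands,}$$

$$\gamma(\delta)=\frac e{e-1}\ln\frac1\delta\pm O\Big(\ln\ln\frac1\delta\Big)\qquad\text{for unit demands.}$$

## 6. Concluding Remarks

For the 1-LFLP, the function corresponding to $\gamma(\delta)$ is $\ln(2/\delta)$ for small $\delta$. So the second level costs asymptotically exactly the factor that the quasi-greedy step loses, even though the quasi-greedy algorithm itself has no constant ratio here.

The ordinary ratio remains open. For unit demands it lies between 1.573 and 2.7. For arbitrary demands it lies between 1.688 and 5.62, the upper bound being Theorem 3 with $\tau=5$. If the curve $(\gamma,1+2e^{-\lambda\gamma})$ could be attained down to $\gamma=1.688\ldots$, this would settle the case of arbitrary demands and also restore the ratio 1.77.

## References

1. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45**, 501–555 (1998)
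2. Byrka, J., Aardal, K.: An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem. SIAM J. Comput. **39**, 2212–2231 (2010)
3. Byrka, J., Li, S., Rybicki, B.: Improved approximation algorithm for k-level UFL with penalties, a simplistic view on randomizing the scaling parameter. arXiv:1310.2386 (2013)
4. Byrka, J., Rybicki, B.: Improved LP-rounding approximation algorithm for k-level uncapacitated facility location. In: Proceedings of ICALP, 2012, pp. 157–169
5. Chudak, F.A., Shmoys, D.B.: Improved approximation algorithms for the uncapacitated facility location problem. SIAM J. Comput. **33**, 1–25 (2003)
6. Drexl, M.A.: An approximation algorithm for the k-level concentrator location problem. Oper. Res. Lett. **39** (2011)
7. Feige, U.: A threshold of ln n for approximating set cover. J. ACM **45**, 634–652 (1998)
8. Garg, N., Konjevod, G., Ravi, R.: A polylogarithmic approximation algorithm for the group Steiner tree problem. In: Proceedings of SODA, 1998, pp. 253–259
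9. Guha, S., Khuller, S.: Greedy strikes back: improved facility location algorithms. J. Algorithms **31**, 228–248 (1999)
10. Hajiaghayi, M., Mahdian, M., Mirrokni, V.: Metric facility location at the approximation threshold. arXiv:2611.35229 (2026)
11. Halperin, E., Krauthgamer, R.: Polylogarithmic inapproximability. In: Proceedings of STOC, 2003, pp. 585–594
12. Jain, K., Mahdian, M., Saberi, A.: A new greedy approach for facility location problems. In: Proceedings of STOC, 2002, pp. 731–740
13. Kantor, E., Peleg, D.: Approximate hierarchical facility location and applications to the bounded depth Steiner tree and range assignment problems. J. Discrete Algorithms **7**, 341–362 (2009)
14. Krishnaswamy, R., Sviridenko, M.: Inapproximability of the multi-level uncapacitated facility location problem. In: Proceedings of SODA, 2012, pp. 718–734
15. OpenAI: The approximation threshold for metric k-median. Preprint, github.com/openai/math (2026)
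16. Raz, R.: A parallel repetition theorem. SIAM J. Comput. **27**, 763–803 (1998)
17. Shmoys, D.B., Tardos, É., Aardal, K.: Approximation algorithms for facility location problems. In: Proceedings of STOC, 1997, pp. 265–274
18. Zhang, J.: Approximating the two-level facility location problem via a quasi-greedy approach. Math. Program. **108**, 159–176 (2006)
19. Trevisan, L.: Non-approximability results for optimization problems on bounded degree instances. In: Proceedings of STOC, 2001, pp. 453–461
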